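\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{booktabs}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\support}{\mathrm{support}}
\newcommand{\tran}{\mathrm{tran}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Strong Proportionality with Cumulative Votes:\\ A Proof by a Single Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In participatory budgeting with cumulative votes, every voter divides an equal share of the budget among the projects. Skowron, Slinko, Szufa, and Talmon showed that their two Minimal Transfers rules satisfy Strong Proportional Representation, whereas their two Elimination-with-Transfers rules do not. We give a simpler proof of the positive part. It replaces their round-by-round invariant and argument by contradiction with one count of a group's money, made when the main loop stops. For the negative part we verify their example. The same count covers groups whose members have only one unfunded project in common, and it reproves the weaker proportionality guarantee of the elimination rules.
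\end{abstract}

\section{Introduction}

Participatory budgeting (PB) lets the residents of a city choose which projects receive public money. If the most popular projects are simply funded first, a narrow majority may decide the whole budget. One therefore looks for \emph{proportional} rules, which give each group of like-minded voters an influence that reflects its size.

Skowron, Slinko, Szufa, and Talmon~\cite{ssst} designed such rules for cumulative votes. Each voter places her share of the budget on the projects she likes, and the rule moves this money on her behalf. When no project has collected its cost, the rules EwT and EwTC discard a project, while the rules MT and MTC gather money on a project that its supporters can afford. The main theorem of that paper~\cite[Theorem~6]{ssst} separates the two approaches: MT and MTC satisfy Strong Proportional Representation (Strong-PR), and EwT and EwTC do not.

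The original proof of the positive part follows a group through the execution. It maintains a lower bound on the group's remaining money from one iteration to the next, and then derives a contradiction at the last iteration. We change the bookkeeping: the money paid for a project is left lying on it instead of being erased. The group then always owns its full share, and it suffices to ask where this share lies at the end. Suppose that the group supports an unfunded project~$p$. It has at most the cost on each selected project, since it could have moved any surplus to~$p$. It has less than the cost of~$p$ on all the other projects together, since the loop has stopped. The sum of these bounds is Strong-PR.

The original proof is already short and rests on the same conservation of money, so our contribution is a simplification and not a new technique. The argument we give is one paragraph long, uses no earlier result, and holds for all budgeting scenarios and all tie-breaking orders. It also applies, unchanged, to groups that agree on just one unfunded project, and it replaces the second induction that~\cite{ssst} uses to show that EwT and EwTC satisfy the weaker axiom PR.

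\section{Related Work}

The model, the rules, the axioms PR and Strong-PR, and the counterexample below all come from~\cite{ssst}. We know of no other proof of the theorem. For a survey of proportionality in PB, see~\cite{survey}.

Comparing what a group has spent with what it has left is a standard idea. It underlies the classical fact that the Single Transferable Vote is proportional for solid coalitions (see~\cite{dummett,tideman}). Peters and Skowron~\cite[Proposition~1]{ps} apply it to a final list of payments, to show that priceable committees satisfy proportional justified representation. Brill et al.~\cite{bflmp} use priceability in a similar way for approval-based PB. These arguments are the closest to ours, and our count is modeled on them. To apply them to MT and MTC one would first have to extract a price system from the execution. We do without one, since the piles of money that the rules leave behind can be counted as they are.

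Aziz and Lee~\cite{azizlee} introduced the axiom Inclusion PSC, whose approval version contains the inequality of our Proposition~\ref{prop:overlap}. Brill and Peters~\cite{brillpeters} observed that proofs of proportionality often use only one unselected candidate common to the group. That proposition is an instance of their observation.

\section{Formal Model}

A \emph{budgeting scenario} $E=(P,V,c,L)$ consists of a finite set $P$ of projects with positive integer costs $c(p)$, a set $V=\{v_1,\dots,v_n\}$ of voters, and a budget limit $L\in\mathbb{N}$. Voter $v_j$ submits numbers $v_j(p)\ge 0$, $p\in P$, that sum to~$1$. She \emph{supports} $p$ if $v_j(p)>0$. For $B\subseteq P$ we write $c(B)=\sum_{p\in B}c(p)$. An \emph{aggregation method} $\calR$ returns a bundle $\calR(E)\subseteq P$ of cost at most~$L$.

\section{Cumulative Single Transferable Vote (CSTV) Rules}\label{sec:rules}

We recall the four rules of~\cite{ssst}, expressed in units of money. The appendix compares this description with the original wording.

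\subsection{The General Scheme}

At the start, voter $v_j$ places $v_j(p)\cdot L/n$ on each project~$p$. Let $x(V',B)$ be the amount that the voters in $V'$ currently have on the projects in~$B$, and let $\support(p)=x(V,p)$. A project is \emph{open} until it is selected or eliminated, and money lying on open projects is \emph{free}. An open project $p$ is \emph{eligible} if $\support(p)\ge c(p)$.

The main loop runs in rounds. If some project is eligible, the rule takes an eligible project of highest priority, redistributes its excess, and selects it. Otherwise it calls the no-eligible-project procedure. The priority of $p$ is $\support(p)-c(p)$ for EwT and MT, and $\support(p)/c(p)$ for EwTC and MTC. Ties are broken arbitrarily.

Every transfer below moves a voter's free money to open projects that she supports. Money left on a selected or eliminated project stays there and still counts as hers. Thus \emph{each voter always has $L/n$ in total, all of it on projects that she supports.}

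\subsection{Excess Redistribution Procedure}

Let $q$ be the project being selected, and let $\tran(q)$ consist of the voters who have money on $q$ and support another open project. These voters withdraw a common fraction of their money from~$q$. The fraction is the one that leaves exactly $c(q)$ on~$q$; if there is no such fraction, they withdraw everything. Each of them spreads what she withdrew over her other open projects, in proportion to her ballot.

\subsection{No-Eligible-Project Procedure}

\begin{description}
\item[Elimination-with-Transfers (EwT, EwTC).] An open project of lowest priority is eliminated. Each voter who supports another open project moves her money from the eliminated project to her open ones, in proportion to her ballot. The loop stops when no project is open.

\item[Minimal Transfers (MT, MTC).] An open project $q$ is \emph{eligible by transfers} if its supporters together have at least $c(q)$ in free money. The rule takes such a project of highest priority. Its supporters top it up to exactly its cost, each drawing proportionally on her other open projects, and it is selected. The loop stops when no project is eligible by transfers. (The division of the top-up among the supporters plays no role in our proofs; it is given in the appendix.)
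\end{description}

\subsection{Inclusive Maximality Postprocedure}

After the loop, projects are added to the selected ones until no further project fits in the budget. EwT and EwTC examine the eliminated projects from the last to the first, and add each one that fits. For MT and MTC the order of the additions will not matter.

\section{Axiomatic Properties}

\subsection{Strong Proportional Representation}

The axiom says that a group may be refused a project only if that project, together with what the group already receives, would exceed the group's share.

\begin{definition}[Strong Proportional Representation~\cite{ssst}]\label{def:strong}
An aggregation method $\calR$ satisfies \emph{Strong-PR} if the following holds for every scenario $E=(P,V,c,L)$ and every $\ell\in\{1,\dots,L\}$. Whenever $V'\subseteq V$ has at least $\ell n/L$ members, each supporting exactly the projects of a set $P'\subseteq P$, we have
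\[
c(p)+c(P'\cap\calR(E))>\ell \qquad\text{for every } p\in P'\setminus\calR(E).
\]
\end{definition}

\begin{theorem}[{\cite[Theorem~6]{ssst}}]\label{thm:main}
Strong-PR holds for MT and MTC, and it holds for neither EwT nor EwTC.
\end{theorem}

\begin{proof}
\textbf{EwT, EwTC}: We use the instance of~\cite{ssst}, with its parameter set to~$1/5$. There are two voters and $L=10$. The costs and the initial money are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $p$ & $a$ & $b$\\
\midrule
cost & 5 & 7 & 6\\
money of $v_1$ & 1 & 4 & 0\\
money of $v_2$ & 0 & 0 & 5\\
\bottomrule
\end{tabular}
\end{center}
No project is eligible, and both rules eliminate~$p$. Now $a$ and $b$ hold $5$ each, so the more expensive $a$ is eliminated next, and $b$ last. The postprocedure funds $b$, after which nothing else fits. Strong-PR fails for $V'=\{v_1\}$, $P'=\{p,a\}$, and $\ell=5$.

\textbf{MT, MTC}: Take $\ell$, $V'$, $P'$, and $p$ as in Definition~\ref{def:strong}. Look at the money when the loop stops, and let $S\subseteq\calR(E)$ be the set of selected projects. All members of $V'$ support $p$, which is still open. So when a project $q$ was selected, either exactly $c(q)$ was left on it, or they withdrew all their money from it. In both cases
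\begin{equation}\label{eq:pile}
x(V',q)\le c(q)\qquad\text{for every } q\in S.
\end{equation}
Their free money is less than $c(p)$, because $p$ is not eligible by transfers. As all their money lies on $P'$,
\begin{equation}\label{eq:count}
\ell\le |V'|\cdot\frac{L}{n}=x(V',P'\cap S)+x(V',P'\setminus S)<c(P'\cap\calR(E))+c(p).
\end{equation}
\end{proof}

\subsection{Further Consequences of the Count}

The members of the group need not support the same projects.

\begin{proposition}\label{prop:overlap}
Let $\calR$ be MT or MTC. Suppose that all voters of a group $V'$ support a project $p\notin\calR(E)$, and let $P'$ be the set of projects supported by at least one of them. Then $c(p)+c(P'\cap\calR(E))>|V'|\cdot L/n$.
\end{proposition}

\begin{proof}
The equality and the strict inequality in~\eqref{eq:count} used only that every member of $V'$ supports $p$ and that none supports a project outside~$P'$.
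\end{proof}

The elimination rules do protect a group that can afford all of its projects. To see this, we count the money at a different moment.

\begin{definition}[Proportional Representation~\cite{ssst}]
An aggregation method $\calR$ satisfies \emph{PR} if $P'\subseteq\calR(E)$ for all $E$, $\ell$, $V'$, and $P'$ as in Definition~\ref{def:strong} such that $c(P')\le\ell$.
\end{definition}

\begin{proposition}[{part of \cite[Theorem~5]{ssst}}]
PR holds for EwT and EwTC.
\end{proposition}

\begin{proof}
If some project of $P'$ is eliminated, let $p$ be the first one, and look at the money just before this happens. Each $q\in P'$ is then selected or open. If $q$ is selected, then $x(V',q)\le c(q)$ as in~\eqref{eq:pile}, since $p$ is still open. If $q$ is open, as $p$ is, then $x(V',q)<c(q)$, since no project is eligible. Summing gives $\ell\le x(V',P')<c(P')$. Hence, when $c(P')\le\ell$, no project of $P'$ is eliminated, and so all of them are selected.
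\end{proof}

\section{Conclusion}

Strong-PR for MT and MTC can be read off from the final position of the money. The proof uses three features of these rules:
\begin{itemize}
\item a voter's money lies only on projects that she supports;
\item voters who support another open project leave no money on an overfunded one;
\item the loop continues as long as some open project can be afforded by its supporters.
\end{itemize}
The priorities, the division of the payments, and the choice of the projects added after the loop may therefore be changed without losing Strong-PR, provided that these features are kept.

\appendix

\section{The Original Wording of the Rules}

We record how Section~\ref{sec:rules} matches the definitions in~\cite[Section~5]{ssst}. These points concern what the rules are, and they arise equally for the original proof.

\paragraph{Units and spent money.}
Ballots are converted to money at the fixed rate $L/n$, where $L$ is the initial budget limit, as in the proofs of~\cite{ssst}. There, the entries of a selected project are reset to zero. The rules consult only free money, so keeping these entries changes no decision.

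\paragraph{Submitted and current ballots.}
The formulas of~\cite{ssst} for $\tran(q)$ and for eligibility by transfers can also be read with ``supports'' meaning ``currently has money on''. This gives the same rules, because a voter who has free money at the start of a round has some on every open project that she supports. Indeed, money leaves a project that stays open only during a top-up, in which the voter scales her amounts on all the other open projects by one factor. If that factor is zero, all her free money goes to a project that is selected without excess, and she never has free money again.

\paragraph{The top-up.}
While $r=\support(q)/c(q)$ is below~$1$, every supporter of $q$ multiplies her amount on $q$ by $1/r$, capped at her free money. If this does not end after finitely many steps, we take the limit. The support of $q$ never decreases and never exceeds $c(q)$. Nor can it converge to a smaller value: the multipliers would then stay bounded away from~$1$, so all supporters would reach their caps, whose sum is at least $c(q)$. After the top-up, \cite{ssst} returns to the start of the loop. As $q$ is then the only eligible project, we select it at once.

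\paragraph{Excess that cannot be moved.}
The voters outside $\tran(q)$ may have more than $c(q)$ on~$q$ by themselves. The general scheme of~\cite{ssst} asks that the support be brought as near to the cost as it can be, which is why the voters in $\tran(q)$ then withdraw everything. If one instead solves the equation for the retained fraction $\gamma$ in~\cite[Section~5.3]{ssst} literally, these voters leave negative amounts on~$q$. Inequalities~\eqref{eq:pile} and~\eqref{eq:count} hold under that reading as well.

\end{document}
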